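\documentclass{article}

\usepackage{amsmath,amssymb}

\begin{document}

\title{$K$-triviality and the limits of Kolmogorov complexity tests of
identity and serial independence for time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko, Astola and Gammerman proposed tests of identity and of serial
independence based on prefix Kolmogorov complexity. We show that, for a
stationary ergodic source $\pi$, their identity test rejects every sequence
that is not Martin-L\"of random for $\pi$ (at each level, for some sample
size) if and only if $\pi$ is computable from a $K$-trivial oracle. For a
Markov source the same condition is necessary and sufficient for their test
of serial independence, among sequences with the support and the limiting
frequencies of $\pi$. The condition holds for only countably many sources.
For each of the others we construct an alternative, in general not
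stationary, which an algorithmic test detects with probability one, while the
power of the complexity tests, summed over all sample sizes, does not exceed
the level of significance.
\end{abstract}

\section{Introduction.}

Kolmogorov complexity \cite{Ko} is the length of the shortest algorithmic
description of a word. Ryabko, Astola and Gammerman \cite{RAG} built two
statistical tests on its prefix version $K$. Given a sample
$x_1^t=x_1\ldots x_t$, their identity test rejects a distribution $\pi$ at
level $\alpha$ if
\begin{equation}\label{id}
d_\pi(x_1^t):=-\log\pi(x_1^t)-K(x_1^t)>\log(1/\alpha).
\end{equation}
Their test of serial independence rejects the hypothesis that the source is
Markov with memory at most $m$ if
\begin{equation}\label{ind}
e_m(x_1^t):=(t-m)\,h^*_m(x_1^t)-K(x_1^t)>\log(1/\alpha),
\end{equation}
where $h_m^*$ is the empirical entropy of order $m$. They proved that both
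tests have Type I error at most $\alpha$ and are consistent against
stationary ergodic alternatives (the first one if $\pi$ has finite memory).

These properties remain true when $K$ is replaced by the length of any
universal code. Since $K$ is the best of all algorithmic codes, one expects
more from it: that a test based on $K$ is \emph{complete}, i.e.\ sooner or
later rejects every sequence that fails some algorithmic test. For
(\ref{id}) with a computable $\pi$ this is the Levin--Schnorr theorem. But a
statistical model has real parameters, and no computability is assumed in
\cite{RAG}. We determine exactly when this improvement holds. The answer is
given by the $K$-trivial sequences, a countable class which is strictly
larger than the class of computable sequences.

For a stationary ergodic $\pi$, the test (\ref{id}) is complete if and only
if $\pi$ is computable from a $K$-trivial sequence (Theorem 1). For every
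other stationary ergodic $\pi$ there is an alternative $\tau$, in general not
stationary, which an algorithmic test with access to $\pi$ detects with
probability one, although the $\tau$-probability that (\ref{id}) ever rejects
is at most $\alpha$. This is the same bound as under the null hypothesis. If
rejection is required for all large sample sizes, then any code whatever
succeeds for only countably many stationary ergodic $\pi$ (Theorem 2).

For a stationary ergodic Markov source $\pi$ of memory at most $m$, the test
(\ref{ind}) has the same threshold among the sequences with the support and
the limiting frequencies of $\pi$ (Theorem 3). Here the positive half is not
a direct consequence of the Levin--Schnorr theorem, even for a fair coin,
because $d_\pi-e_m$ is unbounded. It gives the following criterion: a binary
sequence is Martin-L\"of random if and only if its frequency of ones tends to
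$1/2$ and $K(x_1^t)\ge t\,h_0^*(x_1^t)-O(1)$.

The closest earlier results concern tests with full access, or no access, to
the distribution. With full access a complete test always exists, and
Martin-L\"of \cite{ML} and Levin \cite{Le} also found complete tests for
classes of distributions; see \cite{BGHRS}. Kjos-Hanssen \cite{KH} proved
that for a Bernoulli source a single complete test with no access to the
parameter exists only if the parameter is computable. The test (\ref{id})
lies between these cases, since it sees $\pi$ only through the likelihood.
Kjos-Hanssen, Taveneaux and Thapen \cite{KTT} generated a sample from the
digits of a random Bernoulli parameter and so deceived computable betting
strategies that do not know the parameter. Our alternatives use a related
idea. We also rely on the theorems of Nies \cite{Ni} and Miller \cite{Mi}
quoted below. To our knowledge, $K$-triviality has not been connected with
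these tests before.

Section 2 gives the definitions and the known facts that we use. Sections 3
and 4 treat identity and serial independence, and Section 5 has two examples.
The proofs are collected in the Appendix.

\section{Definitions and Preliminaries.}

Let $A$ be a finite alphabet, $|A|\ge2$, and let $\log=\log_2$. We write
$u\sqsubseteq v$ if $u$ is a prefix of $v$, and $[u]$ for the set of
sequences in $A^\infty$ that begin with $u$. A \emph{source} is any
probability distribution $\mu$ on $A^\infty$, and $\mu(u)=\mu([u])$. The fair
coin distribution on $\{0,1\}^\infty$ is denoted by $\lambda$. As in
\cite{RAG}, $M_\infty(A)$ is the set of stationary ergodic sources, and
$M_m(A)$ consists of those that are Markov with memory at most $m$. A source
in $M_\infty(A)$ that has an atom is uniform on one periodic orbit, so it is
computable.

Let $\nu^t(w)$ be the number of occurrences of $w$ in $x_1^t$, and
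$\bar\nu^t(v)=\sum_a\nu^t(va)$. For $t>m$ the empirical entropy is defined by
$$(t-m)\,h_m^*(x_1^t)=-\sum_{v\in A^m}\sum_{a\in A}\nu^t(va)
\log\frac{\nu^t(va)}{\bar\nu^t(v)} .$$
Empirical transition probabilities maximize the likelihood, hence
\begin{equation}\label{ed}
e_m(x_1^t)\le d_\pi(x_1^t)\qquad\mbox{for all }\pi\in M_m(A).
\end{equation}
We put $d_\pi(u)=\infty$ if $\pi(u)=0$.

A \emph{sequential test} (Martin-L\"of test) for $\mu$ with an oracle $Z$ is
a sequence of open sets $U_1,U_2,\ldots$ such that $\mu(U_k)\le2^{-k}$ and an
algorithm with the oracle $Z$, given $k$, lists cylinders whose union is
$U_k$. At level $2^{-k}$ it rejects as soon as a prefix of the sample appears
in the list. A sequence \emph{fails} the test if it lies in $\bigcap_kU_k$.
It is \emph{$\mu$-random relative to $Z$} if it fails no such test.

A \emph{name} of $\mu$ is a binary sequence that encodes, for all $u$ and
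$k$, a rational number within $2^{-k}$ of $\mu(u)$. A sequence is
\emph{$\mu$-random} if it is $\mu$-random relative to some name of $\mu$
\cite{RS}. This is equivalent to Levin's definition by uniform tests
\cite{DM}. There is one algorithm which, given any name of $\mu$, runs a
sequential test failed by all sequences that are not $\mu$-random. We
therefore call an alternative $\tau$ \emph{detectable} against $\mu$ if
$\tau$-almost no sequence is $\mu$-random.

We write $K^Z$ for prefix complexity with the oracle $Z$; always
$K^Z\le K+O(1)$. The first claim is standard, see \cite{DH} and
\cite[Section 2]{BGHRS}.

\medskip
\textbf{Claim 1.} {\it
i) (Coding theorem.) If a function $w\ge0$ on words is lower semicomputable
with the oracle $Z$ and $\sum_uw(u)<\infty$, then
$K^Z(u)\le-\log w(u)+O(1)$.

ii) (Levin--Schnorr.) If $Z$ computes a name of $\mu$, then $x$ is
$\mu$-random relative to $Z$ if and only if
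$\sup_t(-\log\mu(x_1^t)-K^Z(x_1^t))<\infty$.

iii) (Ku\v{c}era \cite{Ku}.) An effectively closed set of positive
$\lambda$-measure contains a tail of every $\lambda$-random sequence.}
\medskip

In particular, $\sup_td_\mu(x_1^t)<\infty$ for every $\mu$-random $x$.

A binary sequence $Z$ is \emph{$K$-trivial} if $K(Z_1^n)\le K(n)+O(1)$. Such
sequences form a countable class (Chaitin) with noncomputable members
(Solovay), and the class is closed under joins and Turing reductions; see
\cite{DH}.

\medskip
\textbf{Claim 2} (Nies \cite{Ni}, in part with Hirschfeldt). {\it The
following are equivalent: $Z$ is $K$-trivial; $K\le K^Z+O(1)$; every
$\lambda$-random sequence is $\lambda$-random relative to $Z$.}
\medskip

We call a source \emph{$K$-trivial} if it has a $K$-trivial name. (The term
has a different meaning in \cite{NS}.) For $\pi\in M_m(A)$ this says that all
its transition probabilities have $K$-trivial binary expansions.

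A general source is a point $(\mu(u))_u$ of the Hilbert cube, and such a
point need not have a name of least Turing degree. Miller proved that in that
case the sets computable from the point form a Scott set, and so include a
member of every nonempty effectively closed subset of $\{0,1\}^\infty$. Since
some such subset consists of $\lambda$-random sequences, we have the
following.

\medskip
\textbf{Claim 3} (Miller \cite{Mi}). {\it For every source $\mu$, either some
name of $\mu$ is computable from every name of $\mu$, or some
$\lambda$-random sequence is computable from every name of $\mu$.}

\medskip
\textbf{Claim 4} (Levin \cite{Le}; see \cite{BGHRS}). {\it For an effectively
closed class $\mathcal C$ of sources there is a sequential test without
oracle which is a test for every $\mu\in\mathcal C$, and which is failed
exactly by the sequences that are $\mu$-random for no $\mu\in\mathcal C$.}

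\section{Identity Testing.}

We call the test (\ref{id}) \emph{complete for $\pi$} if for every
$\alpha\in(0,1)$ and every $x$ that is not $\pi$-random the inequality
(\ref{id}) holds for some $t$.

\medskip
\textbf{Theorem 1.} {\it Let $\pi\in M_\infty(A)$. The test (\ref{id}) is
complete for $\pi$ if and only if $\pi$ is $K$-trivial. More precisely:

i) If $\pi$ is $K$-trivial, then $x$ is $\pi$-random if and only if
$\sup_td_\pi(x_1^t)<\infty$.

ii) If $\pi$ is not $K$-trivial, there is a source $\tau$, detectable against
$\pi$, such that for every $\alpha\in(0,1)$
\begin{equation}\label{power}
\sum_{t=1}^\infty\tau\{x:\ d_\pi(x_1^t)>\log(1/\alpha)\}\le\alpha .
\end{equation}
In particular, the Type II error against $\tau$ tends to $1$ at every level.}

\medskip
\textbf{Remark.} Part i) follows at once from Claims 1 and 2; the new part is
ii). Its proof uses only that $\pi$ is stationary and has no atoms.
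Stationarity alone is not enough: the test is complete for every mixture of
the two point masses at $000\ldots$ and $111\ldots\,$, whatever the weights.
\medskip

Completeness asks for rejection at some sample size. One may ask instead for
rejection at all large sample sizes, and allow any code. A \emph{code}
$\varphi$ in \cite{RAG} is uniquely decodable on each $A^t$ separately, so
that $\sum_{u\in A^t}2^{-|\varphi(u)|}\le1$. The test
$\Gamma^{(t)}_{\pi,\alpha,\varphi}$ is (\ref{id}) with $|\varphi(x_1^t)|$ in
place of $K(x_1^t)$. We call $\varphi$ \emph{fully consistent for $\pi$} if,
for every $\alpha$, the Type II error of this test tends to $0$ against every
detectable alternative. Equivalently (consider point masses), every sequence
that is not $\pi$-random is rejected for all large $t$.

\medskip
\textbf{Theorem 2.} {\it
i) Any code, computable or not, is fully consistent for at most countably
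many $\pi\in M_\infty(A)$. A code with the lengths $K(u)$ is fully consistent
for no $\pi\in M_\infty(A)$ without atoms.

ii) For $\pi\in M_m(A)$, a computable code that is fully consistent for $\pi$
exists if and only if $\pi$ is computable.}

\section{Testing of Serial Independence.}

The hypothesis $M_m(A)$ is composite, and we examine the test (\ref{ind}) at
each of its points. For $\pi\in M_m(A)$ call $x$ \emph{$\pi$-typical} if
$\pi(x_1^t)>0$ for all $t$ and $\nu^t(w)/t\to\pi(w)$ for all $w\in A^{m+1}$.
No rate of convergence is assumed. We call the test (\ref{ind})
\emph{complete at $\pi$} if for every $\alpha\in(0,1)$ and every
$\pi$-typical $x$ that is not $\pi$-random the inequality (\ref{ind}) holds
for some $t$.

\medskip
\textbf{Theorem 3.} {\it Let $m\ge0$ and $\pi\in M_m(A)$. The test
(\ref{ind}) is complete at $\pi$ if and only if $\pi$ is $K$-trivial. More
precisely:

i) If $\pi$ is $K$-trivial, then $x$ is $\pi$-random if and only if it is
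$\pi$-typical and $\sup_{t>m}e_m(x_1^t)<\infty$.

ii) If $\pi$ is not $K$-trivial, there is a source $\tau$, concentrated on
$\pi$-typical sequences, such that for every $\alpha\in(0,1)$
$$\sum_{t>m}\tau\{x:\ e_m(x_1^t)>\log(1/\alpha)\}\le\alpha ,$$
although $\tau$-almost every sequence fails a sequential test that uses no
oracle, depends only on $A$ and $m$, and is a test for every source in
$M_m(A)$.}

\medskip
\textbf{Comment.} The competing test in ii) knows nothing about $\pi$. So the
loss of power is caused by the form of the statistic (\ref{ind}), and not by
the parameter being unknown.

\section{Examples.}

Let $A=\{0,1\}$ and $m=0$, and let $\pi$ be the Bernoulli source with
$\pi(1)=\theta\in(0,1)$.

First take $\theta=1/2$. By Theorem 3, $x$ is Martin-L\"of random if and only
if
$$\nu^t(1)/t\to1/2\qquad\mbox{and}\qquad K(x_1^t)\ge t\,h_0^*(x_1^t)-O(1).$$
Bienvenu and Downey \cite{BD} showed that the bound $t-O(1)$ in the
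Levin--Schnorr theorem cannot be lowered to $t-f(t)-O(1)$ for any function
$f\to\infty$. It can nevertheless be lowered to the empirical entropy. The
displayed criterion, with $\theta$ in place of $1/2$, characterizes
$\pi$-randomness exactly when $\theta$ is $K$-trivial.

Now let the binary expansion $y$ of $\theta$ be $\lambda$-random, as it is
for almost every $\theta$. Generate the sample in pairs. Independently of the
others, each pair is $11$ with probability $\theta^2$, is $00$ with
probability $(1-\theta)^2$, and otherwise has unequal letters. The $k$-th
unequal pair is $01$ if $y_k=0$ and $10$ if $y_k=1$. Such a sample spells out
the digits of its own limiting frequency, and it is not $\pi$-random. Yet the
probability that (\ref{id}) or (\ref{ind}) ever rejects it is at most
$C\alpha$, where $C$ depends only on $\theta$. This is checked after the
proof of Theorem 1.

\section{Appendix.}

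We need a way of reading fair bits from a sample without knowing the source.
For Bernoulli and Markov sources such procedures are classical \cite{vN,El}.
The version below is only a tool. It uses the parity of the distance to a
marker, a familiar device of ergodic theory.

\medskip
\textbf{Lemma 1.} {\it There is a computable map $\Phi$ from words over $A$
to binary words with the following properties. The empty word is mapped to
the empty word, and $\Phi(ua)$ is $\Phi(u)$ followed by at most one bit. Let
$V_k$ be the set of words $v$ with $|\Phi(v)|=k$ that have no proper prefix
with this property. Then for every stationary $\pi$ without atoms, every
$v\in V_k$ and $b\in\{0,1\}$,
\begin{equation}\label{fair}
\sum\{\pi(v'):\ v'\in V_{k+1},\ v\sqsubseteq v',\ \Phi(v')=\Phi(v)b\}
=\pi(v)/2 .
\end{equation}}

\textit{Proof.} We read $x$ in rounds. Suppose that a round starts when the
prefix $u$ has been read; at first $u$ is empty. Let $T$ be the shift, let
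$0=r_0<r_1<\ldots$ be the numbers $r$ with $T^rx\in[u]$, and put
$z_j=T^{r_j}x$. Call $j\ge0$ \emph{marked} if $z_j>z_{j+1}<z_{j+2}$ in the
lexicographic order, and let $J$ be the least marked $j\ge1$. The round
outputs $0$ if $J$ is even, outputs $1$ if $J$ is odd and $0$ is not marked,
and otherwise outputs nothing. It ends at the first prefix of $x$, longer
than $u$, that exhibits $r_1,\ldots,r_{J+2}$ and the first difference between
$z_j$ and $z_{j+1}$ for all $j\le J+1$. This is a decidable property of the
prefix. Let $\Phi(v)$ be the output of the rounds completed within $v$.

Let $\pi(u)>0$ and $P=\pi(\cdot\,|\,[u])$. The first return map to $[u]$
preserves $P$, so $(z_j)$ is a stationary sequence under $P$. Its terms are
almost surely distinct, because there are only countably many eventually
periodic sequences. If no $j\ge1$ is marked, then $(z_j)$ is strictly
monotone from some index $i$ on. Cylinders are lexicographic intervals, so a
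cylinder containing $z_i$ but not $z_{i+1}$ is then never visited again. By
the Poincar\'e recurrence theorem this has probability $0$. Thus the round
ends almost surely.

By stationarity, for $j\ge1$,
\begin{align*}
P(J=j+1)&=P(0,\ldots,j-1\mbox{ are not marked},\ j\mbox{ is marked})\\
&=P(J=j,\ 0\mbox{ is not marked}).
\end{align*}
Summing over odd $j$ shows that the outputs $0$ and $1$ are equally likely.
The indices $0$ and $1$ cannot both be marked, so the probability of no
output is at most $1/2$. Hence, given the word at which any round starts, a
further bit is output almost surely, and the first such bit is fair. This
gives (\ref{fair}), and the lemma is proved.
\medskip

By (\ref{fair}), the output $\Phi(x)$ on an infinite sequence is
$\pi$-almost surely infinite and has distribution $\lambda$. So the preimage
under $\Phi$ of a sequential test for $\lambda$ is a sequential test for
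$\pi$ with the same oracle. Consequently:
\begin{equation}\label{pull}
\begin{array}{c}
\mbox{if $\Phi(x)$ is infinite and is $\lambda$-random relative to no name of
$\pi$,}\\
\mbox{then $x$ is not $\pi$-random.}
\end{array}
\end{equation}

\textit{Proof} of Theorem 1. i) We already know that $d_\pi$ is bounded above
along $\pi$-random sequences. Let $R$ be a $K$-trivial name of $\pi$. If $x$
is not $\pi$-random, then $-\log\pi(x_1^t)-K^R(x_1^t)$ is unbounded above by
Claim 1, and $K\le K^R+O(1)$ by Claim 2.

ii) Since $\pi$ is not computable, it has no atoms. There is a
$\lambda$-random sequence $y^*$ that is $\lambda$-random relative to no name
of $\pi$. In the second case of Claim 3 this is immediate. In the first case
it follows from Claim 2, applied to the name that is computable from all
names, because this name is not $K$-trivial.

For every $y\in\{0,1\}^\infty$ we define a source $\tau_y$, which is $\pi$
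conditioned on $\Phi(x)=y$. Start from the empty word. From $v\in V_k$ move
to an extension $v'\in V_{k+1}$ with $\Phi(v')=y_1^{k+1}$, chosen with
probability $2\pi(v')/\pi(v)$. By (\ref{fair}) these probabilities sum to
$1$. Let $\tau_y$ be the distribution of the resulting infinite sequence $x$.
Then $\Phi(x)=y$ almost surely, and for a word $u$ with $|\Phi(u)|=k$,
$$\tau_y(u)=2^{k+1}\sum\{\pi(v'):\ v'\in V_{k+1},\ u\sqsubseteq v',\
\Phi(v')=y_1^{k+1}\}.$$
In particular $\tau_y(u)=0$ if $\pi(u)=0$. Put $g_u(y)=\tau_y(u)/\pi(u)$, and
$g_u=0$ if $\pi(u)=0$. The formula shows that $g_u$ depends only on
$y_1^{k+1}$, that $\int g_u\,d\lambda\le1$, and that
\begin{equation}\label{maj}
g_u(y)\le\bar g_u(y):=2^{|\Phi(u)|+1}\,{\bf 1}\{\Phi(u)\sqsubseteq y\},
\qquad\int\bar g_u\,d\lambda=2 .
\end{equation}
The essential point is that $\bar g_u$ is computable and does not depend on
$\pi$. By Markov's inequality,
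\begin{equation}\label{mark}
\sum_t\tau_y\{d_\pi(x_1^t)>\log(1/\alpha)\}
\le\alpha\sum_u2^{-K(u)}g_u(y).
\end{equation}
We bound the last sum by an oracle-free function of $y$, as in the ample
excess lemma of Miller and Yu \cite{MY}.

The number $\Omega=\sum_u2^{-K(u)}$ is less than $1$: a lower semicomputable
function with sum $1$ is computable, and $K$ is not. Let
$\varepsilon=(1-\Omega)/3$, and take a finite set $F$ of words with
$\sum_{u\notin F}2^{-K(u)}<\varepsilon$. For $u\in F$ choose a
rational-valued function $g'_u\ge g_u$ of finitely many bits of $y$ with
$\int g'_u\,d\lambda\le1+\varepsilon$. For $u\notin F$ put $g'_u=\bar g_u$.
The function
$$G(y)=\sum_u2^{-K(u)}g'_u(y)$$
is lower semicomputable without an oracle, and
$\int G\,d\lambda\le\Omega(1+\varepsilon)+2\varepsilon<1$. So $\{G\le1\}$ is
an effectively closed set of positive measure. By Claim 1 iii) it contains a
tail $y$ of $y^*$. Like $y^*$, this tail is $\lambda$-random relative to no
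name of $\pi$. Hence $\tau=\tau_y$ is detectable by (\ref{pull}), and
(\ref{power}) follows from (\ref{mark}) and $G(y)\le1$. The theorem is
proved.
\medskip

In the second example of Section 5, take for $\Phi$ von Neumann's rule: on
consecutive pairs, $01$ gives $0$, $10$ gives $1$, and other pairs give
nothing. It satisfies (\ref{fair}) for the Bernoulli source, and the source
described there is $\tau_y$. Every name of $\pi$ computes $y$, so
(\ref{pull}) applies. The function $\sum_u2^{-K(u)}\bar g_u$ is lower
semicomputable and integrable, so it has a finite value $C$ at the
$\lambda$-random point $y$. It remains to use (\ref{maj}), (\ref{mark}) and
(\ref{ed}).

\medskip
\textit{Proof} of Theorem 2. i) Put $q(u)=2^{-|\varphi(u)|}$ and
$$a(\pi)=\liminf_{t\to\infty}\sum_{u\in A^t}\min\{q(u),\pi(u)\}.$$
Suppose that $\pi\in M_\infty(A)$ has no atoms and $a(\pi)=0$. A word $u$
with $\pi(u)>0$ has two kinds of proper extensions of positive probability.
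First, there is an extension $v$ with $\pi(v)>q(v)$, since otherwise
$a(\pi)\ge\pi(u)$. The test accepts such a $v$ at every level. Second, by
(\ref{fair}), for $n=|\Phi(u)|+1$ there is an extension in $V_{2n}$ whose
last $n$ output bits are zeros. Alternating the two steps, we get a sequence
$x$ that is accepted for infinitely many $t$. For infinitely many $n$ the
bits $n+1,\ldots,2n$ of $\Phi(x)$ are zeros, so $\Phi(x)$ is not
$\lambda$-random, and $x$ is not $\pi$-random by (\ref{pull}).

Thus, for a source without atoms, full consistency implies $a(\pi)>0$. For
distinct $\pi_1,\ldots,\pi_r\in M_\infty(A)$ the ergodic theorem gives
disjoint sets $C_{1,t},\ldots,C_{r,t}\subset A^t$ with $\pi_i(C_{i,t})\to1$.
Hence $\sum_ia(\pi_i)\le1$, and $a(\pi)>0$ for at most countably many $\pi$.
The sources in $M_\infty(A)$ with atoms are also countable. If $q=2^{-K}$,
then $q$ is summable over all words, so $a(\pi)=0$ for all $\pi$.

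ii) Let $\varphi$ be computable and fully consistent for $\pi\in M_m(A)$. We
may assume that $\pi$ has no atoms, so $a(\pi)>1/r$ for some integer $r$. Let
$f(u)$ be the vector of relative frequencies of the words of length $m+1$ in
$u$, and let $f_\pi$ be the vector of their probabilities. For a finite
irreducible chain the entries of $f(x_1^t)$ have variance $O(1/t)$. By
Chebyshev's inequality there is therefore $n_0$ such that $z=f_\pi$ satisfies
$$\sum\{q(u):\ |u|=n^3,\ \|f(u)-z\|_\infty\le1/n\}\ge1/r
\qquad\mbox{for all }n\ge n_0 .$$
The points $z$ of the unit cube with this property form an effectively closed
set. It has at most $r$ points, because for large $n$ distinct points use
disjoint sets of words. The points of a finite effectively closed subset of a
cube are computable. So $f_\pi$, and with it $\pi$, is computable.

Conversely, let $\pi$ be computable, and let $(U_k)$ be a sequential test
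without oracle that is failed by all sequences that are not $\pi$-random. Let
$U_{k,t}$ be the union of the cylinders of length at most $t$ listed in $U_k$
within $t$ steps. For $u\in A^t$ put
$$w(u)=\frac12|A|^{-t}+\frac12\,\pi(u)\sum_{k=1}^t2^k\,
{\bf 1}\{[u]\subset U_{2k,t}\}.$$
This function is positive and computable, and its sum over $A^t$ is at most
$1$. So there is a computable code with $|\varphi(u)|\le-\log w(u)+2$. If $x$
is not $\pi$-random, then for each $k$ and all large $t$ we have
$-\log\pi(x_1^t)-|\varphi(x_1^t)|\ge k-3$. The theorem is proved.

\medskip
\textbf{Lemma 2.} {\it If $\mu\in M_m(A)$ and $\sup_td_\mu(x_1^t)<\infty$,
then $x$ is $\mu$-typical.}
\medskip

\textit{Proof.} Clearly $\mu(x_1^t)>0$ for all $t$. We can describe $x_1^t$
by its first $m$ letters, the counts $\nu^t(va)$, and its Shannon codeword
for the empirical transition probabilities $\hat p_t$. Hence
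$K(x_1^t)\le(t-m)h_m^*(x_1^t)+O(\log t)$, and the assumption gives
$$\sum_v\bar\nu^t(v)\,{\rm KL}\bigl(\hat p_t(\cdot|v)\,\|\,\mu(\cdot|v)\bigr)
=O(\log t),$$
where KL is the Kullback--Leibler divergence. Let $f$ be a limit point of the
vectors $(\nu^t(w)/t)_{w\in A^{m+1}}$. Its two marginals on $A^m$ coincide
and are supported on the states $v$ with $\mu(v)>0$. By the last display and
Pinsker's inequality, $f(va)=f(v)\mu(a|v)$. So the marginal is an invariant
distribution of the chain. The chain is irreducible on these states, and
therefore $f(w)=\mu(w)$ for all $w\in A^{m+1}$. The lemma is proved.

\medskip
\textit{Proof} of Theorem 3. i) If $x$ is $\pi$-random, then
$\sup_td_\pi(x_1^t)<\infty$, and we apply Lemma 2 and (\ref{ed}). For the
converse, let $x$ be $\pi$-typical with $\sup_te_m(x_1^t)<\infty$, and let
$R$ be a $K$-trivial name of $\pi$. Put
$$D(u)=d_\pi(u)-e_m(u)=-\log\pi(u)-(|u|-m)\,h_m^*(u).$$
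The main step is to prove that
\begin{equation}\label{rec}
\liminf_{t\to\infty}D(x_1^t)<\infty .
\end{equation}
The idea is that an estimate which converges too slowly has to drift, and a
drift can be used for compression. Below, $c$ and $C$ are positive constants
that may depend on $x$ and $\pi$ and may change from line to line.

Let $S=\{v\in A^m:\pi(v)>0\}$ and $E=\{(v,a)\in S\times A:\pi(va)>0\}$. We
consider transition matrices $q=(q(a|v))_{v\in S,a\in A}$ that vanish outside
$E$, with the Euclidean norm. Let $p$ be the matrix of $\pi$. Let
$\mathcal N$ be the set of those $q$ for which $q(a|v)\ge p(a|v)/2$ on $E$.
For a finite set $I$ of positions put
$$\ell_q(I)=-\sum_{i\in I}\log q(x_{i+m}\,|\,x_i^{i+m-1}),\qquad
\ell^*(I)=\min_q\ell_q(I).$$
Let $N_I(v)$ be the number of $i\in I$ with $x_i^{i+m-1}=v$, and let $q_I$ be
the empirical transition matrix on $I$. Then
$$\ell_q(I)-\ell^*(I)=\sum_{v\in S}N_I(v)\,
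{\rm KL}\bigl(q_I(\cdot|v)\,\|\,q(\cdot|v)\bigr).$$

Let $P_j=\{1,\ldots,4^j\}$, $B_j=P_j\setminus P_{j-1}$, $p_j=q_{P_j}$,
$q_j=q_{B_j}$ and $u_j=x_1^{4^j+m}$. Note that
$\ell^*(P_j)=(|u_j|-m)h_m^*(u_j)$. By typicality,
$$4^{-j}N_{P_j}(v)\to\pi(v),\quad 4^{-j}N_{B_j}(v)\to\tfrac34\pi(v),\quad
p_j\to p,\quad q_j\to p .$$
We bound KL from below by Pinsker's inequality and from above by a multiple
of the $\chi^2$-distance. For all $j\ge j_0$, where $j_0$ is large enough,
this gives
\begin{equation}\label{quad}
c\,4^j\|q-q_I\|^2\le\ell_q(I)-\ell^*(I)\le C\,4^j\|q-q_I\|^2
\end{equation}
whenever $q\in\mathcal N$ and $I\in\{P_{j-1},P_j,B_j\}$. We may also assume
that $p_j\in\mathcal N$ for $j\ge j_0$. Define the normalized error and drift
by
$$s_j=2^j\|p_j-p\|,\qquad\delta_j=2^j\|p_j-p_{j-1}\|,$$
and put
$$L(J)=\sum_{j=j_0}^J\log(2+s_j),\qquad Q(J)=\sum_{j=j_0}^Js_j^2 .$$
By (\ref{quad}),
$$\ell^*(P_j)=\ell_{p_j}(P_{j-1})+\ell_{p_j}(B_j)
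\ge\ell^*(P_{j-1})+c\,\delta_j^2+\ell^*(B_j).$$
Therefore
\begin{equation}\label{low}
\ell^*(P_J)\ge\sum_{j_0<j\le J}\ell^*(B_j)+c\sum_{j_0<j\le J}\delta_j^2 .
\end{equation}

Next we encode $u_J$ block by block. Each row of $p_j$ is a convex
combination of the corresponding rows of $p_{j-1}$ and $q_j$, and the weight
of the latter tends to $3/4$. Hence $2^j\|q_j-p\|\le C(s_j+s_{j-1})$. In each
row of $2^j(q_j-p)$ round all entries in $E$ but one, and adjust the
remaining one. We get an integer matrix $H_j$, vanishing outside $E$ and with
zero row sums, such that $\|H_j-2^j(q_j-p)\|\le C$. The matrices
$q'_j=p+2^{-j}H_j$ tend to $p$, so we may assume that $j_0$ was chosen with
$q'_j\in\mathcal N$ for $j\ge j_0$. By (\ref{quad}),
$\ell_{q'_j}(B_j)\le\ell^*(B_j)+C$.

Finite lists of integer matrices have a computable prefix code in which the
list $H_{j_0+1},\ldots,H_J$ takes at most
$C\sum_j\log(2+\|H_j\|)\le CL(J)$ bits. Consider all lists whose matrices
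vanish outside $E$, have zero row sums, and make every $p+2^{-j}H_j$ positive
on $E$. These lists are enumerable with the oracle $R$. Each of them defines
a distribution on words of length $4^J+m$: begin with $u_{j_0}$, and use the
matrix $p+2^{-j}H_j$ on $B_j$. Mix these distributions with the weights
$2^{-n}$, where $n$ is the length of the codeword of the list. The mixture is
summable and lower semicomputable with the oracle $R$. So Claims 1 and 2 give
\begin{equation}\label{up}
K(u_J)\le K^R(u_J)+C\le\sum_{j_0<j\le J}\ell^*(B_j)+C\,L(J).
\end{equation}
By assumption $\ell^*(P_J)\le K(u_J)+C$. Comparing (\ref{low}) and
(\ref{up}), and using $L(J)\ge1$, we obtain
\begin{equation}\label{drift}
\sum_{j_0<j\le J}\delta_j^2\le C\,L(J)\qquad\mbox{for all }J>j_0 .
\end{equation}

Since $p_j\to p$, the triangle inequality gives
$s_j\le\sum_{i\ge1}2^{-i}\delta_{j+i}$. By convexity,
$s_j^2\le\sum_{i\ge1}2^{-i}\delta_{j+i}^2$. We sum over $j$ and use
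(\ref{drift}):
$$Q(J)\le C\sum_{i\ge1}2^{-i}L(J+i).$$
Now $s_j=O(2^j)$, so $L(J)=O(J^2)$. Hence, for any $J_1>j_0$, the function
$(2/3)^JL(J)$ attains a maximum on $J\ge J_1$. At a point of maximum,
$L(J+i)\le(3/2)^iL(J)$ for all $i\ge1$, and so $Q(J)\le3C\,L(J)$. Thus this
inequality holds for infinitely many $J$. If $s_j$ tended to infinity, so
would $Q(J)/L(J)$. Therefore $\liminf_js_j<\infty$. Finally, by (\ref{quad}),
$$D(u_j)=-\log\pi(x_1^m)+\ell_p(P_j)-\ell^*(P_j)\le C(1+s_j^2),$$
which proves (\ref{rec}).

Choose an integer $b$ larger than the limit inferior in (\ref{rec}). The
condition $\pi(u)>0$ is decidable from the finite set $E$, and for such $u$
the number $D(u)$ is computable with the oracle $R$. So there is a set $W$ of
words of length greater than $m$, decidable with the oracle $R$, that
contains all such words with $D(u)<b$ and only words with $D(u)<b+1$.
Infinitely many prefixes of $x$ belong to $W$.

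Suppose that $x$ is not $\pi$-random. Then it fails a sequential test $(U_k)$
with the oracle $R$, and we may assume that each $U_k$ is listed as a union
of disjoint cylinders. For every $[u]$ in the list of $U_{2k}$ take the
minimal words $v\in W$ with $u\sqsubseteq v$, and let $F_k$ be the set of all
words so obtained. The sets $F_k$ are prefix-free and uniformly enumerable
with the oracle $R$, and $\sum_{v\in F_k}\pi(v)\le4^{-k}$. So Claim 1 i)
applies to $w(v)=\pi(v)\sum_k2^k\,{\bf 1}\{v\in F_k\}$. Together with Claim 2
it gives $K(v)\le-\log\pi(v)-k+C$ for $v\in F_k$. Hence
$$e_m(v)=d_\pi(v)-D(v)\ge k-C-b-1\qquad\mbox{for }v\in F_k .$$
But $x$ has a prefix in every $F_k$, which contradicts
$\sup_te_m(x_1^t)<\infty$. The first statement is proved.

ii) Take $\tau$ from Theorem 1. The bound on the power follows from
(\ref{power}) and (\ref{ed}). Letting $\alpha\to0$ in (\ref{power}) shows
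that $\sup_td_\pi(x_1^t)<\infty$ for $\tau$-almost every $x$. So, by Lemma 2,
$\tau$-almost every $x$ is $\pi$-typical and not $\pi$-random.

Let $\mathcal C\supset M_m(A)$ be the class of all stationary Markov sources
with memory at most $m$, ergodic or not. It is defined by the equations
$\mu(u)=\sum_a\mu(au)$ and $\mu(uva)\mu(v)=\mu(uv)\mu(va)$, where $v\in A^m$,
so it is effectively closed. We use the test of Claim 4 for $\mathcal C$. It
suffices to show that a $\pi$-typical $x$ which is $\mu$-random for some
$\mu\in\mathcal C$ is $\pi$-random.

Let $x$ be $\mu$-random relative to a name $Z$ of $\mu$. Then
$\mu(x_1^m)>0$, so the state $x_1^m$ is recurrent. Let $\mu'\in M_m(A)$ be
$\mu$ conditioned on starting in the communicating class of this state (for
$m=0$, $\mu'=\mu$). The oracle $Z$ computes a name of $\mu'$, and
$\mu'(x_1^t)\ge\mu(x_1^t)$ for $t\ge m$. By Claim 1 ii), $x$ is
$\mu'$-random, and by Lemma 2 it is $\mu'$-typical. Thus $\mu'$ and $\pi$
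agree on $A^{m+1}$, so $\mu'=\pi$ and $x$ is $\pi$-random. The theorem is
proved.

\end{document}
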